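\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}

\title{Anchored Weighted Majority and Online Mirror Descent:\\ Minimax Regret on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords}: online learning, mirror descent, decentralized optimization, delayed feedback, minimax regret

\begin{abstract}
We ask how much an online learner must pay for its position in a network. There are $N$ agents on a connected graph, each with its own stream of convex losses, and each is judged on the average of all the streams. We show that the minimax regret of agent $i$ is determined by $\kappa_i=\frac1N\sum_j\sqrt{d_{ij}}$, the mean square root of its distances to the agents. For $G$-Lipschitz losses on a Euclidean ball of radius $B$, in any dimension above the graph's diameter, it equals $GB\kappa_i\sqrt T-o(1)$. For $\mu$-strongly convex losses its order is $G^2\kappa_i^2\mu^{-1}\log T$. One protocol attains both rates up to absolute constants, at all agents simultaneously, sending at most one vector per round in each direction of an edge. These bounds can be polynomially smaller in $N$ than bounds based on the spectral gap, the diameter or the mean delay. They also close the logarithmic gaps between the best known spectral upper and lower bounds.
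\end{abstract}

\section{Introduction}
An agent in a network hears from its neighbors at once, and from distant agents only much later. If it is expected to predict well on everybody's data, then part of its feedback is fresh and part is stale. How should the two be combined, and what regret can the agent guarantee?

Ouyang and Gray \cite{og11} studied the case in which nothing is stale. For $N$ agents on a complete graph, they bounded the average individual regret of Distributed Online Mirror Descent (\textsf{DOMD}) by
\begin{equation}\label{eq:og}
\Delta\sqrt T+\frac1{2N^2}\sum_{t=1}^T\frac1{\sqrt t}\Big\|\sum_{j=1}^N\nabla f_j^t(\w^t)\Big\|_*^2 ,
\end{equation}
where $\Delta$ bounds the Bregman divergence of a $1$-strongly convex function. They left other graphs for future work. Later results cover all connected graphs, with rates that are nearly optimal on particular hard graphs. They do not say what is possible for a given agent on a given graph.

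In this paper we answer that question. Let $d_{ij}$ be the larger of $1$ and the hop distance between agents $i$ and $j$, and put
\[
\kappa_i=\frac1N\sum_{j=1}^N\sqrt{d_{ij}},\qquad \bar d_i=\frac1N\sum_{j=1}^N d_{ij},\qquad \delta=\max_{i,j}d_{ij}.
\]
Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) concerns $G$-Lipschitz losses on a Euclidean ball of radius $B$ and dimension greater than $\delta$. For every connected graph, every agent $i$ and every $T\ge\delta$,
\begin{equation}\label{eq:main}
GB\,\kappa_i\sqrt{T-\delta+1}\ \le\ \text{minimax regret of agent }i\ \le\ GB\,\kappa_i\sqrt T .
\end{equation}
The upper bound extends to general mirror maps, and its data-dependent form contains (\ref{eq:og}) as a special case. The lower bound holds in every dimension up to an absolute constant. We also treat strongly convex losses and weighted majority, and show that limiting each message to one vector costs only a constant factor in the regret.

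\subsection{Related Work}
All bounds below are normalized by $N$. Decentralized online gradient descent was analyzed in \cite{yan13} in terms of the spectral gap $\rho$ of a gossip matrix. The best bounds of this type are those of Wan et al.\ \cite{wan25}: $O(\rho^{-1/4}\sqrt{T\log N})$ for convex losses and $O(\rho^{-1/2}\log N\log T)$ for strongly convex losses. Their lower bounds, proved on a cycle, are smaller by factors $\sqrt{\log N}$ and $\log N$. These factors persist in the recent extension to compressed messages \cite{yang26}.

A bound of order $\sqrt{\delta T}$ was obtained in \cite{hsieh21,hsieh22} by forwarding gradients. Analyses based on cumulative delay \cite{qk15,hsieh22} depend on the sum of the delays, which corresponds here to $\sqrt{\bar d_iT}$. We always have
\[
\kappa_i\le\sqrt{\bar d_i}\le\sqrt\delta=O(\rho^{-1/4}\sqrt{\log N}),
\]
and Section \ref{sec:networks} shows that each step can lose a power of $N$.

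Several of our tools have precedents. For a single common delay, running interleaved copies of a learner is optimal \cite{wo02}, and our update reduces to this scheme when all delays are equal. Averaging stale iterates together with their gradients has been used in offline and stochastic optimization \cite{mim18,chraibi24,vogels21}. Pipelining on a spanning tree appears in \cite{ad11}, and blocking in \cite{dekel12,wan25}. Our lower bound builds on the orthogonal adversary of \cite{abrt08}. Subdivided expanders were used for offline lower bounds in \cite{kkry26}; see also \cite{yk26}. As far as we know, the new ingredients are the distance-dependent weights and their regret analysis, the adversary with overlapping look-ahead windows, and the protocol that serves each agent at its own optimal rate.

\section{Setup and Anchored Meta-Algorithm}
Agents $\A_1,\dots,\A_N$ are the vertices of a known connected undirected graph. In round $t$, every agent commits to a decision, observes its own data, and sends a message to each neighbor. Messages arrive by the end of the round. Information thus moves at most one hop per round, and every algorithm obeys the following constraint.

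\medskip\noindent\textbf{Causality.} \emph{The decision of $\A_i$ in round $t$ is a function of the algorithm's random seed and of the data observed by the agents $\A_j$ in rounds $s\le t-d_{ij}$.}\medskip

If the agents forward their data along shortest paths, all of this information is actually available. We assume such forwarding in Sections \ref{sec:wm} and \ref{sec:omd}, and remove it in Section \ref{sec:tree}. Our lower bounds use only causality.

Since $\sqrt{d_{ik}}\le\sqrt{d_{ij}}+\sqrt{d_{jk}}$, averaging over $j$ gives
\begin{equation}\label{eq:tri}
\sqrt{d_{ik}}\le\kappa_i+\kappa_k .
\end{equation}

Our meta-algorithm applies a late observation to the parameter that was in use when the observation was made. We call that parameter its \emph{anchor}.

\begin{algorithm}[h]
\caption{\textsf{Anchored Online Learning}: agent $\A_i$}
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE For each $j$, \textsf{Update} a copy of $\w_i^{t-d_{ij}}$ on the data of $\A_j$ from round $t-d_{ij}$;
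\STATE Let $\w_i^t$ be a \textsf{Weighted Average} of the $N$ results;
\STATE Predict with $\w_i^t$, observe the local data, and \textsf{Communicate};
\ENDFOR
\end{algorithmic}
\end{algorithm}

On a complete graph every anchor is the previous parameter, and we recover the scheme of \cite{og11}. When the agent is fixed we drop the index $i$ from its parameters.

\section{Anchored Weighted Majority}\label{sec:wm}
We begin with classification, where the role of the anchors is easiest to see. The agents share $P$ binary classifiers, called experts. Let $e_{j,p}^t\in\{0,1\}$ indicate an error of expert $p$ on the example of $\A_j$ in round $t$, and let $m_*=\min_p\sum_{t\le T}\sum_je_{j,p}^t$. The decision of $\A_i$ is a classifier, which is tested on all $N$ examples of the round. Let $M_i$ be its total number of errors divided by $N$.

Fix $0<\alpha<1$, and set $w_p^s=1$ and $e_{j,p}^s=0$ for $s\le0$. In round $t$, agent $\A_i$ uses the weighted majority vote \cite{lw94} with weights
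\begin{equation}\label{eq:wm}
w_p^t=\prod_{j=1}^N\Big(w_p^{t-d_{ij}}\,\alpha^{e_{j,p}^{t-d_{ij}}}\Big)^{1/N}.
\end{equation}

\begin{theorem}\label{thm:wm}
On every connected graph, rule (\ref{eq:wm}) satisfies
\[
M_i\le\frac1{\ln\frac2{1+\alpha}}\Big(\frac{m_*}N\ln\frac1\alpha+\bar d_i\ln P\Big).
\]
Conversely, let $P=2^k$ and $T\ge k\delta$. For every algorithm and every $i$, there is an instance with $m_*=0$ and $\E M_i\ge\frac12\bar d_i\log_2P$.
\end{theorem}
\begin{proof}
Set $e_{j,p}^s=0$ for $s>T$, and continue (\ref{eq:wm}) until round $T+\delta$. Let $*$ be a best expert, $Z^t=\sum_pw_p^t$, and $\phi^t=\ln(Z^t/w_*^t)\ge0$. Let $a_j^s$ indicate that the vote of $\A_i$ errs on the example of $\A_j$ in round $s$, with $a_j^s=0$ for $s\notin[1,T]$.

A wrong vote has at least half of the weight behind it, so $\sum_pw_p^s\alpha^{e_{j,p}^s}\le Z^s(\frac{1+\alpha}2)^{a_j^s}$. H\"older's inequality applied to (\ref{eq:wm}) then gives
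\[
\phi^t\le\frac1N\sum_j\Big[\phi^{t-d_{ij}}+e_{j,*}^{t-d_{ij}}\ln\frac1\alpha-a_j^{t-d_{ij}}\ln\frac2{1+\alpha}\Big].
\]
Sum over $1\le t\le T+\delta$. Since $\sum_t\phi^{t-d_{ij}}\le d_{ij}\ln P+\sum_t\phi^t$, the potentials cancel and the upper bound follows.

For the converse, take points $x_0,\dots,x_k$. Let the experts be all labelings that give $x_0$ the label $1$, and let a uniformly random expert supply the true labels. For $1\le q\le k$, show $x_q$ to $\A_j$ in rounds $q\delta-d_{ij}+1,\dots,q\delta$, and show $x_0$ in all other rounds. By causality, the classifiers of $\A_i$ up to round $q\delta$ are independent of the label of $x_q$. Each of the $\sum_jd_{ij}$ tests on $x_q$ is therefore failed with probability $1/2$.
\end{proof}

On a complete graph $\bar d_i=1$, all agents hold the same weights, and $M_i$ is their average number of local mistakes. The bound is then the \textsf{DWM-I} bound of \cite{og11}, read as a bound on this average. On other graphs the mean distance multiplies only the $\ln P$ term, and this is unavoidable. One might expect $\bar d_i$ to govern the regret as well. The next section shows that the smaller quantity $\kappa_i^2$ suffices.

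\section{Anchored Online Mirror Descent}\label{sec:omd}
Let $\W\subset\mathbb R^D$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. In round $t$, agent $\A_j$ plays $\w_j^t\in\W$ and then observes a convex function $f_j^t$. We write $\nabla f_j^t(\w)$ for a chosen subgradient, and call $f_j^t$ \emph{$G$-Lipschitz} if these subgradients have dual norm at most $G$ on $\W$.

\begin{definition}
With $F^t=\frac1N\sum_jf_j^t$, the individual regret of $\A_i$ is
\[
R_i(T)=\sum_{t=1}^TF^t(\w_i^t)-\min_{\bu\in\W}\sum_{t=1}^TF^t(\bu).
\]
\end{definition}
This is the regret of \cite{wan25} divided by $N$. When all agents play the same point, as in \textsf{DOMD} on a complete graph, it is the quantity bounded in (\ref{eq:og}).

Let $\omega$ be differentiable and $1$-strongly convex on $\W$, with Bregman divergence $\psi(\bu,\bv)=\omega(\bu)-\omega(\bv)-\langle\nabla\omega(\bv),\bu-\bv\rangle$. Fix an agent $i$, and group the agents by their distance $r\in\mathcal R=\{d_{ij}:1\le j\le N\}$:
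\[
\pi_r=\frac{|\{j:d_{ij}=r\}|}N,\qquad \g_r^t=\frac1N\sum_{j:\,d_{ij}=r}\nabla f_j^t(\w^t).
\]
Thus $\kappa_i=\sum_r\pi_r\sqrt r$, and $\sum_r\g_r^t$ is a subgradient of $F^t$ at $\w^t$. Each group has weights $0\le\lambda_r^0\le\lambda_r^1\le\cdots$.

\begin{algorithm}[h]
\caption{\textsf{AOMD}: agent $\A_i$}\label{alg:aomd}
\begin{algorithmic}
\STATE Choose $\w^0\in\W$. For $s\le0$ set $\w^s=\w^0$, $\g_r^s=\mathbf 0$ and $\lambda_r^s=\lambda_r^0$.
\FOR{$t=1,2,\ldots$}
\STATE Play $\displaystyle\w^t\leftarrow\arg\min_{\z\in\W}\sum_{r\in\mathcal R}\Big[\langle\g_r^{t-r},\z\rangle+\lambda_r^{t-r}\psi(\z,\w^{t-r})\Big]$, or $\w^0$ if the objective is zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection*{Anchored OGD and OEG}
Write $\Lambda=\sum_r\lambda_r^{t-r}$. For $\psi(\bu,\bv)=\frac12\|\bu-\bv\|_2^2$ and for the relative entropy on the simplex, the updates are respectively
\[
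\w^t=\Pi_\W\Big(\frac1\Lambda\sum_r\big(\lambda_r^{t-r}\w^{t-r}-\g_r^{t-r}\big)\Big),\qquad
\w^t\propto\prod_r(\w^{t-r})^{\lambda_r^{t-r}/\Lambda}\,e^{-\g_r^{t-r}/\Lambda},
\]
where $\Pi_\W$ is the Euclidean projection. In the second case, positive weights and a positive starting point keep all iterates in the relative interior, so the analysis below applies.

\subsection*{Regret Bounds}
\begin{lemma}\label{lem:main}
Run Algorithm \ref{alg:aomd} with any finite set $\mathcal R$ of positive integers and any vectors $\g_r^t$ that vanish whenever $\lambda_r^t=0$. With the convention $0/0=0$, every $\bu\in\W$ satisfies
\[
\sum_{t=1}^T\sum_r\langle\g_r^t,\w^t-\bu\rangle\le\sum_r\Big[r\lambda_r^0\psi(\bu,\w^0)+\sum_{t=1}^T(\lambda_r^t-\lambda_r^{t-r})\psi(\bu,\w^t)+\sum_{t=1}^T\frac{\|\g_r^t\|_*^2}{2\lambda_r^t}\Big].
\]
\end{lemma}
\begin{proof}
For the analysis only, set $\g_r^s=\mathbf0$ and $\lambda_r^s=0$ for $s>T$, and continue the recursion until $T'=T+\max\mathcal R$. The optimality condition for $\w^t$, together with the identity
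\[
\langle\nabla\omega(\w)-\nabla\omega(\bv),\bu-\w\rangle=\psi(\bu,\bv)-\psi(\bu,\w)-\psi(\w,\bv),
\]
gives
\[
\sum_r\langle\g_r^{t-r},\w^t-\bu\rangle\le\sum_r\lambda_r^{t-r}\big[\psi(\bu,\w^{t-r})-\psi(\bu,\w^t)-\psi(\w^t,\w^{t-r})\big].
\]
By Young's inequality and the strong convexity of $\omega$, for each $r$,
\[
\langle\g_r^{t-r},\w^{t-r}-\w^t\rangle\le\frac{\|\g_r^{t-r}\|_*^2}{2\lambda_r^{t-r}}+\lambda_r^{t-r}\psi(\w^t,\w^{t-r}).
\]
Add these inequalities, sum over $1\le t\le T'$, and substitute $s=t-r$:
\[
\sum_r\sum_{s=1}^T\langle\g_r^s,\w^s-\bu\rangle\le\sum_r\Big[\sum_{s=1-r}^T\lambda_r^s\big(\psi(\bu,\w^s)-\psi(\bu,\w^{s+r})\big)+\sum_{s=1}^T\frac{\|\g_r^s\|_*^2}{2\lambda_r^s}\Big].
\]
The first inner sum on the right equals
\[
r\lambda_r^0\psi(\bu,\w^0)+\sum_{t=1}^T\lambda_r^t\psi(\bu,\w^t)-\sum_{t=1}^{T+r}\lambda_r^{t-r}\psi(\bu,\w^t).
\]
Dropping the nonpositive terms with $t>T$ proves the lemma.
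\end{proof}

The right side separates over $r$. Each group of agents can therefore be tuned for its own delay, although all groups act on one sequence of decisions.

\begin{theorem}\label{thm:upper}
On every connected graph, Algorithm \ref{alg:aomd} has the following guarantees for every agent $i$.
\begin{enumerate}
\item[(a)] Suppose $\psi(\cdot,\w^0)\le\Delta$ on $\W$, the losses of round $t$ are $G_t$-Lipschitz, and $\sum_{t\le T}G_t^2\le V$. The constant weights $\lambda_r^t=\pi_r\sqrt{V/(2r\Delta)}$ give $R_i(T)\le\kappa_i\sqrt{2\Delta V}$. In particular, for $G$-Lipschitz losses,
\[
R_i(T)\le G\kappa_i\sqrt{2\Delta T}.
\]
\item[(b)] Suppose the losses are $G$-Lipschitz and $\mu$-strongly convex in the Euclidean norm, and take $\psi(\bu,\bv)=\frac12\|\bu-\bv\|_2^2$. The weights $\lambda_r^t=\mu\pi_rt/(\kappa_i\sqrt r)$, $t\ge0$, give
\[
R_i(T)\le\frac{G^2\kappa_i^2}{2\mu}(1+\ln T).
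\]
\item[(c)] Suppose $\psi\le\Delta$ on $\W\times\W$. For any weights allowed in Lemma \ref{lem:main},
\begin{equation}\label{eq:data}
R_i(T)\le\sum_r\Big[r\lambda_r^T\Delta+\sum_{t=1}^T\frac{\|\g_r^t\|_*^2}{2\lambda_r^t}\Big].
\end{equation}
With $V_r^t=\sum_{s\le t}\|\g_r^s\|_*^2$, the weights $\lambda_r^t=\sqrt{V_r^t/(r\Delta)}$ give $R_i(T)\le2\sum_r\sqrt{r\Delta V_r^T}$.
\end{enumerate}
The same statements hold if $d_{i1},\dots,d_{iN}$ are replaced by arbitrary positive integer lags, with $\kappa_i$ their mean square root.
\end{theorem}
\begin{proof}
Let $\bu$ minimize $\sum_tF^t$. By convexity, the left side of Lemma \ref{lem:main} is at least $R_i(T)$.

(a) The middle sum in the lemma vanishes, and $\|\g_r^t\|_*\le\pi_rG_t$. Group $r$ contributes at most $r\lambda_r^0\Delta+\pi_r^2V/(2\lambda_r^0)=\pi_r\sqrt{2r\Delta V}$. Sum over $r$.

(b) Here $\lambda_r^0=0$ and $\sum_r(\lambda_r^t-\lambda_r^{t-r})\le\sum_r\mu\pi_r\sqrt r/\kappa_i=\mu$. By strong convexity, the left side of the lemma is at least $R_i(T)+\mu\sum_t\psi(\bu,\w^t)$, which absorbs the middle sum. Hence
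\[
R_i(T)\le\sum_r\sum_{t=1}^T\frac{\pi_r^2G^2}{2\lambda_r^t}=\frac{G^2\kappa_i}{2\mu}\sum_r\pi_r\sqrt r\sum_{t=1}^T\frac1t\le\frac{G^2\kappa_i^2}{2\mu}(1+\ln T).
\]

(c) For each $r$, the coefficients of the divergences in the lemma are nonnegative and add up to $\sum_{t=T-r+1}^T\lambda_r^t\le r\lambda_r^T$. This gives (\ref{eq:data}). For the last claim we use the standard estimate \cite{acg02}
\[
\sum_t\frac{\|\g_r^t\|_*^2}{\sqrt{V_r^t}}\le2\sum_t\Big(\sqrt{V_r^t}-\sqrt{V_r^{t-1}}\Big)=2\sqrt{V_r^T}.
\]
The weight $\lambda_r^{t-r}$ depends only on gradients available in round $t$, so this choice can be implemented. No step above used that the lags are graph distances.
\end{proof}

On a complete graph $\mathcal R=\{1\}$, and (\ref{eq:data}) with $\lambda_1^t=\sqrt t$ is exactly (\ref{eq:og}). The adaptive weights cover both extremes considered in \cite{og11}, now on any graph. In the optimistic Euclidean case, where the subgradients of a round are mutually orthogonal, $V_r^T\le\pi_rG^2T/N$ and the regret is at most $2G\sqrt{\Delta T/N}\sum_r\sqrt{r\pi_r}$. In the pessimistic case, where they coincide, it is at most $2G\kappa_i\sqrt{\Delta T}$.

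On a Euclidean ball of radius $B$ centered at $\w^0$ we have $\Delta=B^2/2$ in part (a). This is the upper bound in (\ref{eq:main}).

\section{Matching Lower Bounds}\label{sec:lower}
The usual adversary for delayed feedback repeats a random loss over a block of rounds. Doing so independently at each distance gives only the order $(T\sum_r\pi_r^2r)^{1/2}$. To reach $\sqrt T\sum_r\pi_r\sqrt r$, the groups must be correlated, yet nearby agents must reveal nothing about the current losses of distant ones.

We achieve this with one sequence of random increments. The loss of $\A_j$ in round $t$ is built from the \emph{next} $d_{ij}$ increments. By the time it reaches $\A_i$, all of them lie in the past.

\begin{theorem}\label{thm:lower}
Fix a connected graph, an agent $i$, a horizon $T\ge\delta$, and a possibly randomized algorithm with messages of any size. In each case below, some fixed sequence of $G$-Lipschitz losses forces the stated regret.
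\begin{enumerate}
\item[(a)] If $\W$ is a Euclidean ball of radius $B$ and $D>\delta$, then with linear losses
\[
\E R_i(T)\ge GB\kappa_i\sqrt{T-\delta+1}.
\]
\item[(b)] On the same ball, let $\mu>0$, $H=G-2\mu B>0$, and $T>t_0=\max\{\delta,\lceil(H\kappa_i/(\mu B))^2\rceil\}$. Then with $\mu$-strongly convex losses
\[
\E R_i(T)\ge\frac{H^2\kappa_i^2}{2\mu}\ln\frac{T+1}{t_0+1}.
\]
\item[(c)] For any dimension, any norm, and any $\W$ of diameter $2B$, with affine losses
\[
\E R_i(T)\ge\frac{\sqrt2}\pi\,GB\kappa_i\sqrt T .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to construct random losses that are independent of the algorithm's seed.

We prove (a) and (b) together, taking $\mu=0$ and $H=G$ in (a). Center the ball at the origin. Let $c_s\ge0$ be numbers that vanish outside $\delta\le s\le T$ and satisfy $\sum_sc_s^2\le B^2$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Starting from $\bv_0=\mathbf0$ and $\xi_s=\mathbf0$ for $s\le0$, define
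\[
\xi_s=\epsilon_s\mathbf n_s,\qquad\bv_s=\bv_{s-1}+c_s\xi_s .
\]
Here $\mathbf n_s$ is a unit vector, determined by $\epsilon_1,\dots,\epsilon_{s-1}$, that is orthogonal to $\bv_{s-1}$ and to $\xi_{s-1},\dots,\xi_{s-\delta+1}$. It exists because $D>\delta$.

By construction, $\|\bv_s\|_2^2=\sum_{q\le s}c_q^2\le B^2$, and any $\delta$ consecutive vectors $\xi_s$ with $s\ge1$ are orthonormal. The $\xi_s$ are also martingale differences, so
\begin{equation}\label{eq:mart}
\E\langle\xi_s,\bv_T\rangle=c_s,\qquad\E\|\bv_T-\bv_{t-1}\|_2^2=\sum_{s\ge t}c_s^2 .
\end{equation}
Define the losses
\[
f_j^t(\w)=\frac\mu2\|\w-\bv_{t-1}\|_2^2-\frac H{\sqrt{d_{ij}}}\big\langle\xi_t+\dots+\xi_{t+d_{ij}-1},\w\big\rangle .
\]
Their gradients on $\W$ have norm at most $2\mu B+H=G$.

If $s\le t-d_{ij}$, then $f_j^s$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. By causality, $\w_i^t$ is a function of these signs and the seed. Given them, each $\xi_s$ with $s\ge t$ has mean zero. Therefore $\E F^t(\w_i^t)\ge0$.

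Now consider the comparator $\bv_T\in\W$. Each $s\in[\delta,T]$ belongs to exactly $d_{ij}$ of the windows $[t,t+d_{ij}-1]$ with $1\le t\le T$. Using (\ref{eq:mart}),
\[
\E R_i(T)\ge-\sum_{t=1}^T\E F^t(\bv_T)=\sum_s\Big(H\kappa_ic_s-\frac\mu2\,s\,c_s^2\Big).
\]
For (a), take $c_s=B/\sqrt{T-\delta+1}$ on $[\delta,T]$. For (b), take $c_s=H\kappa_i/(\mu s)$ for $t_0<s\le T$ and zero otherwise. Then $\sum_sc_s^2\le(H\kappa_i/\mu)^2/t_0\le B^2$, and the right side equals $\frac{H^2\kappa_i^2}{2\mu}\sum_{t_0<s\le T}1/s$. This proves (b).

For (c), choose $\z_+,\z_-\in\W$ and $\bv$ with $\|\bv\|_*=1$ and $\langle\bv,\z_+-\z_-\rangle=2B$. Let $\zeta_1,\dots,\zeta_{2T}$ be independent standard normal variables, and set
\[
\sigma_j^t=\operatorname{sign}(\zeta_t+\dots+\zeta_{t+d_{ij}-1}),\qquad f_j^t(\w)=-G\sigma_j^t\Big\langle\bv,\w-\frac{\z_++\z_-}2\Big\rangle .
\]
By causality $\w_i^t$ is independent of $\sigma_j^t$, so $\E F^t(\w_i^t)=0$. Take the comparator $\z_\sigma$, where $\sigma=\operatorname{sign}(\zeta_1+\dots+\zeta_{2T})$. Its loss is $f_j^t(\z_\sigma)=-GB\sigma_j^t\sigma$. The two Gaussian sums defining $\sigma_j^t$ and $\sigma$ have correlation $\theta=\sqrt{d_{ij}/(2T)}$. Sheppard's formula gives $\E[\sigma_j^t\sigma]=\frac2\pi\arcsin\theta\ge\frac2\pi\theta$. Summing over $t$ and averaging over $j$ proves (c).
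\end{proof}

Part (a) completes the proof of (\ref{eq:main}). For a fixed graph, the difference between its two sides tends to zero as $T\to\infty$.

In part (b), the coefficient of $\ln T$ matches Theorem \ref{thm:upper}(b) up to the factor $(1-2\mu B/G)^2$. Since $B$ may be small, the coefficient $G^2\kappa_i^2/(2\mu)$ cannot be lowered in a bound valid for all domains. For a finite-time statement, take $B=G/(4\mu)$. Then $t_0\le4\delta$, and
\begin{equation}\label{eq:sc}
\E R_i(T)\ge\frac{G^2\kappa_i^2}{16\mu}\ln T\qquad\text{for }T\ge25\delta^2 .
\end{equation}

\section{One Vector per Edge}\label{sec:tree}
Forwarding every loss function is expensive, and it moves data away from its owner. We now give a protocol, \textsf{Tree-AOMD}, that sends only parameters and sums of subgradients. It uses no more bandwidth than one gossip step per round.

Choose a root $o$ that minimizes $\kappa_o$, and a breadth-first spanning tree from it. Let $h_j$ be the depth of $\A_j$. The root runs one copy of \textsf{AOMD} for each $L=2,4,8,\dots$, up to the first power of two that is at least $2\delta$.

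Copy $L$ treats the block $I_n=\{(n-1)L+1,\dots,nL\}\cap[1,T]$ as its $n$th round. For $\A_j$ it uses the loss $\sum_{t\in I_n}f_j^t$ and the lag
\[
\ell_j=2+\lfloor2h_j/L\rfloor .
\]
Its weights are those of Theorem \ref{thm:upper}(a) or (b), which do not depend on the data. Denote its iterates by $\x^n$, so that $\x^1=\w^0$ is known to all agents. To compute $\x^n$, the root needs only its past iterates and the single vector $\sum_j\bb_j^{n-\ell_j}$, where
\[
\bb_j^n=\sum_{t\in I_n}\nabla f_j^t(\x^n)\quad(n\ge1),\qquad\bb_j^n=\mathbf0\quad(n\le0).
\]

\begin{algorithm}[h]
\caption{\textsf{Tree-AOMD}: step $n\ge2$ of copy $L$, with $\tau_n=(n-\frac32)L$}\label{alg:tree}
\begin{algorithmic}[1]
\STATE In round $\tau_n-h_j+1$, each $\A_j$ with $j\ne o$ adds $\bb_j^{n-\ell_j}$ to its children's messages for this step, and sends the sum to its parent.
\STATE At the end of round $\tau_n$, the root adds its own term and computes $\x^n$.
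\STATE In round $\tau_n+h$, the agents at depth $h-1$ send $\x^n$ to their children ($h=1,2,\dots$).
\end{algorithmic}
\end{algorithm}

Every agent contributes to every copy. For its own decisions, $\A_i$ follows the copy with the smallest $L\ge2h_i$, and plays $\x^n$ throughout $I_n$.

\begin{theorem}\label{thm:tree}
\textsf{Tree-AOMD} sends at most one vector of $\mathbb R^D$ per round in each direction of each edge. For $G$-Lipschitz losses, under the assumptions of Theorem \ref{thm:upper}(a) and (b) respectively, all agents simultaneously satisfy
\[
R_i(T)\le10\,G\kappa_i\sqrt{\Delta T}\qquad\text{and}\qquad R_i(T)\le\frac{33\,G^2\kappa_i^2}\mu(1+\ln T).
\]
\end{theorem}
\begin{proof}
\emph{Timing.} Children send their sums one round before their parent does. The vector $\bb_j^n$ leaves $\A_j$ in round $\tau_n+\ell_jL-h_j+1$. We have
\[
\ell_jL\ge\max\{2L,\,L+2h_j\}\ge\tfrac32L+h_j .
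\]
So this round is later than $nL$, when block $I_n$ is complete, and later than $\tau_n+h_j$, when $\x^n$ reaches $\A_j$. In particular, messages scheduled before round $1$ are zero and can be omitted. The root needs $\bb_o^n$ only in round $\tau_{n+2}>nL$. An agent with $h_i\le L/2$ receives $\x^n$ by the end of round $(n-1)L$, in time to play it.

\emph{Bandwidth.} Consider an edge between depths $h-1$ and $h$. Copy $L$ uses it downward only when $t-h\equiv L/2\pmod L$, and upward only when $t+h-1\equiv L/2\pmod L$. The classes $L/2\bmod L$ are disjoint for distinct powers of two, so the copies never collide.

\emph{Regret.} Let $\A_i$ follow copy $L$. By the minimality of $L$, inequality (\ref{eq:tri}) and $\kappa_o\le\kappa_i$,
\[
L\le4d_{io}\le16\kappa_i^2 .
\]
Put $\tilde\kappa=\frac1N\sum_j\sqrt{\ell_j}$. Since $L\ell_j\le2L+2h_j$,
\begin{equation}\label{eq:ktilde}
\sqrt L\,\tilde\kappa\le\sqrt{2L}+\sqrt2\,\kappa_o\le5\sqrt2\,\kappa_i .
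\end{equation}
The regret of $\A_i$ is the regret of copy $L$ on the block losses. These are $|I_n|G$-Lipschitz, and $\sum_n|I_n|^2\le LT$. Theorem \ref{thm:upper}(a) with $V=G^2LT$ gives $R_i(T)\le G\tilde\kappa\sqrt{2\Delta LT}$. The first bound now follows from (\ref{eq:ktilde}).

In the strongly convex case, the losses of full blocks are $LG$-Lipschitz and $L\mu$-strongly convex. By Theorem \ref{thm:upper}(b) and (\ref{eq:ktilde}), they contribute at most $25G^2\kappa_i^2\mu^{-1}(1+\ln T)$. Each of the fewer than $L$ remaining rounds contributes
\[
F^t(\x)-F^t(\bu)\le G\|\x-\bu\|_2-\frac\mu2\|\x-\bu\|_2^2\le\frac{G^2}{2\mu},
\]
for a total of at most $8G^2\kappa_i^2/\mu$.
\end{proof}

An agent stores its own recent losses and evaluates $O(\log2\delta)$ subgradients per round on average. For a loss sequence fixed in advance, one evaluation per round is enough. Replace $\bb_j^n$ by $|I_n|\nabla f_j^t(\x^n)$ for an independent uniform $t\in I_n$, and compute it in the round when it is needed. These rounds are distinct by the bandwidth argument. The estimate has the same norm bound and is unbiased given $\x^n$. Since Lemma \ref{lem:main} holds for arbitrary vectors, both regret bounds then hold in expectation.

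\section{Study of Specific Networks}\label{sec:networks}
We now compare $\kappa_i$ with the earlier parameters, for $N\ge2$. A gossip matrix $Q$ is symmetric, doubly stochastic, positive semidefinite, and supported on the edges and the diagonal. Its gap is $\rho=1-\lambda_2(Q)>0$.

We recall the argument of \cite{cfm94}. A rescaled Chebyshev polynomial $q$ of degree $O(\rho^{-1/2}\log N)$ has $q(1)=1$ and $|q|<1/N$ on $[0,1-\rho]$. Every entry of $q(Q)$ is then positive, so
\begin{equation}\label{eq:cheb}
\delta=O(\rho^{-1/2}\log N).
\end{equation}
Thus Theorem \ref{thm:tree} is never worse in order than the bounds of \cite{wan25}. Table \ref{tab} shows that it can be much better.

\begin{table}[h]
\centering
\caption{Order of the factor multiplying $\sqrt T$. The last column holds for every gossip matrix.}\label{tab}
\medskip
\begin{tabular}{l|cccc}
\hline
Network & $\kappa_i$ & $\sqrt{\bar d_i}$ & $\sqrt\delta$ & $\rho^{-1/4}\sqrt{\log N}$\\
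\hline\hline
Complete graph & $1$ & $1$ & $1$ & $\Omega(\sqrt{\log N})$\\
Star & $1$ & $1$ & $1$ & $\Omega(N^{1/4})$\\
Clique with a tail, $i$ in the clique & $1$ & $N^{1/6}$ & $N^{1/3}$ & $\Omega(N^{1/3})$\\
\hline
\end{tabular}
\end{table}

In the star, some leaf has an edge of weight at most $1/(N-1)$, and the Rayleigh quotient of its indicator gives $\rho=O(1/N)$. In the last row, a path of $m=\lfloor N^{2/3}\rfloor$ vertices is attached to a clique. An agent in the clique has $\kappa_i=\Theta(1+m^{3/2}/N)$ and $\bar d_i=\Theta(1+m^2/N)$. Agents in the tail have $\kappa_i=O(\sqrt m)$, so even the average regret over all agents is $O(\sqrt T)$.

On other graphs the spectral bounds are tight, including their logarithms. We use subdivided expanders, as \cite{kkry26} did for offline problems.

\begin{theorem}\label{thm:spectral}
For infinitely many $n$ and every $1\le k\le n$, there is a graph with $N=\Theta(nk)$ agents and a gossip matrix with $\rho=\Theta(k^{-2})$ such that $\max_i\kappa_i^2=\Omega(\rho^{-1/2}\log N)$. On this graph, every algorithm can be forced to have, at some agent, expected regret
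\[
\Omega\big(GB\rho^{-1/4}\sqrt{T\log N}\big)\qquad\text{and}\qquad\Omega\big(G^2\mu^{-1}\rho^{-1/2}\log N\log T\big)
\]
in the settings of Theorem \ref{thm:lower}(c) and of (\ref{eq:sc}) respectively.
\end{theorem}
\begin{proof}
There is a constant $\gamma>0$ and an infinite family of $3$-regular graphs whose Laplacians have second smallest eigenvalue at least $\gamma$ \cite{hlw06}. Take such a graph on $n$ vertices, and replace each edge by a path of $k$ edges. Then $N=n+\frac32n(k-1)$, so $\log N=\Theta(\log n)$. Let $\mathcal L$ be the new Laplacian. Its eigenvalues are at most $6$, so $Q=I-\mathcal L/6$ is a gossip matrix.

For a function $y$ on the vertices, let $\mathcal E=y^\top\mathcal Ly$, let $\mathcal E_e$ be the contribution of the path replacing $e$, and let $\bar y$ be the mean of $y$ over the original vertices. By Cauchy--Schwarz, any two vertices $x,v$ on that path satisfy $(y_x-y_v)^2\le k\mathcal E_e$. Hence
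\[
\sum_{v\text{ original}}(y_v-\bar y)^2\le k\mathcal E/\gamma .
\]
If $x$ is an inner vertex of the path and $v$ is an endpoint, then $(y_x-\bar y)^2\le2(y_v-\bar y)^2+2k\mathcal E_e$. Each original vertex is an endpoint of three paths. Summing over all vertices therefore gives
\[
\sum_x(y_x-\bar y)^2\le(6/\gamma+2)k^2\mathcal E ,
\]
so $\rho=\Omega(k^{-2})$.

A $3$-regular graph on $n$ vertices has diameter at least $\log_2(n/3)$, so $\delta\ge k\log_2(n/3)$. With (\ref{eq:cheb}) this gives $\rho=O(k^{-2})$. With (\ref{eq:tri}) it gives $\max_i\kappa_i^2\ge\delta/4=\Omega(\rho^{-1/2}\log N)$. The regret bounds follow from Theorem \ref{thm:lower}(c) and (\ref{eq:sc}).
\end{proof}

Gossip algorithms obey causality. The factors $\sqrt{\log N}$ and $\log N$ in the upper bounds of \cite{wan25} therefore cannot be removed.

\section{Conclusions and Future Work}
We extended data-distributed weighted majority and mirror descent from complete graphs to all connected graphs, by anchoring each late observation at the parameter it was meant to correct. The minimax regret of an agent scales with $\kappa_i$ for convex losses and with $\kappa_i^2$ for strongly convex losses. For convex losses on a ball of dimension above the graph's diameter, we determined it up to an additive term that vanishes with $T$.

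Three questions remain. First, the exact constant uses unrestricted messages, and we do not know the best constant with one vector per edge. Second, our adversary depends on the agent it attacks. Each individual bound is optimal, but this does not determine the minimax value of the average $\frac1N\sum_iR_i(T)$. Third, our algorithms assume synchronous rounds on a known, fixed graph. It would be useful to find the analogue of $\kappa_i$ when delays are unknown or change over time.

\begin{thebibliography}{99}
\small
\bibitem{abrt08} J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
\bibitem{ad11} A. Agarwal and J. Duchi. Distributed delayed stochastic optimization. \emph{NIPS}, 2011.
\bibitem{acg02} P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. \emph{J. Comput. Syst. Sci.}, 64, 2002.
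\bibitem{chraibi24} S. Chraibi, F. Iutzeler, J. Malick and A. Rogozin. Delay-tolerant distributed Bregman proximal algorithms. arXiv:2404.17190, 2024.
\bibitem{cfm94} F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 7, 1994.
\bibitem{dekel12} O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR}, 13, 2012.
\bibitem{hlw06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43, 2006.
\bibitem{hsieh21} Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. Optimization in open networks via dual averaging. arXiv:2105.13348, 2021.
\bibitem{hsieh22} Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos. Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. \emph{JMLR}, 23, 2022.
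\bibitem{kkry26} D. Kovalev, A. Kupavskii, A. Rogozin and D. Yarmoshik. On the complexity of decentralized optimization via global function parameters. \emph{Uspekhi Mat. Nauk}, 81(3):163--164, 2026.
\bibitem{lw94} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Inform. and Comput.}, 108, 1994.
\bibitem{mim18} K. Mishchenko, F. Iutzeler and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. arXiv:1806.09429, 2018.
\bibitem{og11} H. Ouyang and A. Gray. Data-distributed weighted majority and online mirror descent. arXiv:1105.2274, 2011.
\bibitem{qk15} K. Quanrud and D. Khashabi. Online learning with adversarial delays. \emph{NIPS}, 2015.
\bibitem{vogels21} T. Vogels, L. He, A. Koloskova, T. Lin, S. P. Karimireddy, S. Stich and M. Jaggi. RelaySum for decentralized deep learning on heterogeneous data. \emph{NeurIPS}, 2021.
\bibitem{wan25} Y. Wan, T. Wei, B. Xue, M. Song and L. Zhang. Optimal and efficient algorithms for decentralized online convex optimization. \emph{JMLR}, 26(135):1--43, 2025.
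\bibitem{wo02} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem{yan13} F. Yan, S. Sundaram, S. Vishwanathan and Y. Qi. Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. \emph{IEEE Trans. Knowl. Data Eng.}, 25, 2013.
\bibitem{yang26} S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
\bibitem{yk26} D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\end{thebibliography}

\end{document}
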